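# Recovering a Jump-Diffusion Volatility, up to Scale and Linear Trend, from the Crossings of Its Moving Averages

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two centred flat kernel estimators of the volatility with different windows cross near a volatility jump. They also cross at many other times, and we ask what these crossings contain. Let $V=\sigma^2$ have finitely many jumps, no continuity point with two finite one-sided derivatives, and no centre of local odd symmetry. We prove that the crossings of the centred moving averages of $V$, over all pairs of windows shorter than any given length, determine $V$ up to the unavoidable change $V\mapsto cV+\alpha+\beta t$, among all integrable functions. This covers almost every path of a non-degenerate diffusion or fractional volatility with finitely many jumps. For non-degenerate diffusions with finitely many jumps and Hölder diffusion coefficient, we also prove Lipschitz stability. In that case a linear program, which sees only the order relations between the estimators, recovers the integrated volatility from $n$ equally spaced observations at rate $n^{-1/2}$, up to the same change and away from the ends of the time interval.

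**Key-words:** Stochastic Volatility, Crossing Times, Non-parametric Estimation, Zero-Crossing Uniqueness.

## 1 Introduction

Avesani and Bertrand [3] estimate the squared volatility of an asset by the average $S_A(t)$ of the $A$ normalised squared increments surrounding $t$. They notice that $S_A$ and $S_{\lambda A}$ cross close to a jump of the volatility, and they use the crossing time to date the jump. When the volatility diffuses, estimators with different windows also cross far from any jump. For dating jumps these crossings are false alarms.

We take the opposite point of view. Draw the estimators for all window sizes on one graph, mark where they cross, and erase the curves. How much of the volatility is left? Multiplying the squared increments by a constant, or adding a linear trend to them, moves no crossing, so three parameters are invisible. We show that for a volatility which diffuses, with or without jumps, nothing else is lost.

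The nearest earlier work concerns Marr's conjecture [8], according to which a signal is determined by the zero crossings of its smoothed second derivative. Positive results were given by Yuille and Poggio [11] for Gaussian smoothing and, in a related problem, by Logan [7] for band-pass signals. Meyer [9] found periodic counterexamples. Allen and Kon [2] proved the one-dimensional conjecture for exponentially decaying signals and treated a class of other smooth wavelets. They use a moment expansion at large scales, and they show that a sequence of scales tending to zero is not enough. These methods do not apply to a discontinuous, compactly supported kernel observed on a bounded interval.

Our uniqueness theorem (Theorem 4.1) is deterministic, uses only arbitrarily short windows, and puts no regularity condition on the competing volatility. For diffusions it comes with a Lipschitz stability estimate (Theorem 5.1) and a parametric rate (Theorem 5.2). In exchange, the two windows vary independently, whereas Marr's problem has one scale parameter.

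The mechanism is the following. Near a crossing, the same centre and the same average are produced by two different windows. Each window imposes a hyperbolic equation on any competitor, and the two equations together form an elliptic system. The resulting gain of regularity is incompatible with the roughness of the volatility, unless the competitor is trivial. The underlying functional equation extends that of Aczél [1], and the geometry is analogous to Lie's surfaces of double translation. Gaining regularity by integrating a functional equation is a classical device, see Járai [6].

Section 2 gives the model and the assumptions. Section 3 studies a single crossing, and Section 4 deduces the uniqueness theorem. Section 5 treats stability and estimation, and Section 6 describes the limits of the results. Appendix A proves the regularity lemma, and Appendix B checks the assumptions for stochastic volatilities.

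## 2 Description of the Model

We work with the reduced model of [3],
$$dX_t=\mu_t\,dt+\sigma(t)\,dW_t,\qquad t\in[0,1],$$
and we put $V=\sigma^2$ and $F(t)=\int_0^tV(s)\,ds$.

A *window* is an interval $[x,y]=[t-h,t+h]\subset[0,1]$ with $h>0$. We also denote it by $(t,h)$, and we call $x$ and $y$ its *edges*. For a continuous function $G$ let
$$M_G(t,h)=\frac{G(t+h)-G(t-h)}{2h},\qquad \Phi_G(t,h,k)=2hk\,[M_G(t,h)-M_G(t,k)].$$
Note that $|\Phi_G|\le 2\|G\|_\infty$. The function $M=M_F$ is the centred moving average of $V$, that is, the noise-free part of the estimator.

A *crossing* is a triple $(t,h,k)$ with $h\ne k$ and $\Phi_F(t,h,k)=0$. Let
$$\mathcal N=\{cF+q:\ c\in\mathbb R,\ q\text{ a polynomial of degree at most }2\}.$$
Since $\Phi_{cF+q}=c\,\Phi_F$, every $\Pi\in\mathcal N$ satisfies $\Phi_\Pi=0$ at all crossings.

We use the following assumptions on the path $V$.

**(C0)** $V$ is continuous on $[0,1]$ except for finitely many jumps.

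**(C1)** At no continuity point in $(0,1)$ does $V$ have both a finite left derivative and a finite right derivative.

**(C2)** There is no $b\in(0,1)$ such that $V(b+u)+V(b-u)$ is constant for all small $u>0$. Equivalently, $M(b,\cdot)$ is never constant near $0$.

**(C3)** Every $b\in(0,1)$ is the left edge, and also the right edge, of arbitrarily short windows $(t,h)$ such that $M(t,k_1)<M(t,h)<M(t,k_2)$ for some $k_1,k_2<h$.

Assumption (C3) is needed only in Section 5. Under (C0) and (C1), $V$ is not absolutely continuous on any interval. In particular, two elements of $\mathcal N$ which agree on an interval are equal.

For a stochastic volatility we use the following condition. It says that between its jumps $V$ is a controlled path in the sense of Gubinelli [5].

**(M$_H$)** There are a fractional Brownian motion $B$ with Hurst index $H\in(0,1)$ and a constant $\delta\in(0,1-H)$ with the following property. Almost surely (C0) holds and, uniformly on each interval of continuity of $V$,
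$$V(s)-V(t)=\xi_t\,(B_s-B_t)+O(|s-t|^{H+\delta}),$$
where $\xi$ extends continuously and without zeros to the closure of that interval.

No independence between $B$, $W$ and the jumps is required.

**Proposition 2.1** *Under (M$_H$), assumptions (C1) and (C2) hold almost surely. Under (M$_{1/2}$), so does (C3).*

**Proof:** See Appendix B. ∎

### Applications

**Example 1:** Let $dV_t=a_t\,dt+\xi_t\,dB_t+dP_t$, where $B$ is a Brownian motion, $a$ has bounded paths and $P$ is an adapted step process with finitely many jumps. Let $\xi$ be adapted and, between the jumps of $P$, Hölder continuous and bounded away from zero. Then (M$_{1/2}$) holds. Indeed the remainder $\int_t^s(\xi_u-\xi_t)\,dB_u$ is bounded in the usual way by localisation, the Burkholder–Davis–Gundy inequality and Kolmogorov's chaining. This covers a Cox–Ingersoll–Ross variance which stays positive, with or without finitely many jumps.

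**Example 2:** Let $V=g(B+P)$, where $B$ is a fractional Brownian motion, $P$ is a step process with finitely many jumps, and $g>0$ is $C^2$ with $g'\neq0$. Then (M$_H$) follows from Taylor's formula.

## 3 Rigidity near a Crossing

In this section we assume (C0) and (C1).

### 3.1 Regular Crossings

To a window $[x,y]$ we associate its centre and its average,
$$\Theta(x,y)=(t,m)=\Big(\frac{x+y}2,\ \frac{F(y)-F(x)}{y-x}\Big),$$
and the error of the trapezoidal rule,
$$E=\tfrac12[V(x)+V(y)]-m .$$
Put $\gamma(s)=(s,V(s))$. If $V$ is continuous at both edges, then
$$\Theta_x=-\frac{\gamma(x)-\Theta}{y-x},\qquad \Theta_y=\frac{\gamma(y)-\Theta}{y-x},\qquad \det D\Theta=\frac{E}{y-x},\qquad \partial_hM=\frac Eh. \tag{1}$$

We call a window *simple* if $V$ is continuous at both edges and $E\ne0$. For fixed $x$, the error $E$ cannot vanish for all $y$ in an interval, since $V(y)=2m-V(x)$ would then be Lipschitz there. Hence simple windows are dense.

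Consider a crossing of two simple windows inside $(0,1)$. They have the same image $z_0$ under $\Theta$, and $\Theta$ is a $C^1$ diffeomorphism near each of them. The nearby crossings are therefore parametrised by $z=(t,m)$ near $z_0$, and their four edges are $C^1$ functions of $z$.

**Definition 1** Such a crossing is *regular* if the gradients of its four edges with respect to $z$ are pairwise non-parallel.

**Lemma 3.1** *Every crossing of two simple windows inside $(0,1)$ is a limit of regular crossings.*

**Proof:** The gradients of the two edges of one window are independent. So if the lemma fails, an edge $a$ of the first window and an edge $a'$ of the second have parallel gradients on an open set.

Let $u$ be the other edge of the first window, and use $(a,u)$ as coordinates on a small rectangle. Then $a'=a-d(a)$, where $d$ is $C^1$ and does not vanish. The windows are concentric, so the fourth edge is $u+d(a)$. Equality of the two averages reads
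$$F(u+d(a))-F(a-d(a))=\Big(1+\frac{2d(a)}{u-a}\Big)\,[F(u)-F(a)]. \tag{2}$$
The first factor on the right equals $\pm k/h$, so it has a constant sign.

If $d$ is constant, we subtract the identities (2) for two values of $a$. The result can be solved for $F(u)$, which is therefore smooth.

Otherwise $d'\ne0$ on some interval. Let $\rho$ be a smooth probability density compactly supported in the image of this interval under $d$. We multiply (2) by $\rho(d(a))|d'(a)|$ and integrate over the interval. The left side becomes $\int F(u+s)\rho(s)\,ds$ minus a constant, which is smooth in $u$. The right side becomes $f_1(u)F(u)+f_2(u)$ with $f_1,f_2$ smooth and $f_1\neq0$.

In both cases $F$ is smooth on an interval, contradicting (C1). ∎

### 3.2 The Local Result

Given a function $G$, we call a window *flat* if $G$ coincides with one and the same element of $\mathcal N$ near both of its edges.

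**Proposition 3.2** *Let $G$ be continuous near the four edges of a regular crossing, and let $\Phi_G=0$ at all nearby crossings. Then both windows of this crossing are flat.*

**Proof:** For $z$ near $z_0$, let $\Psi(z)$ be the common value of $M_G$ on the two windows with parameter $z$. The function $\Psi$ is continuous, and near each of the two windows
$$G(y)-G(x)=(y-x)\,\Psi(\Theta(x,y)). \tag{3}$$

**First Step: two equations for $\Psi$.** Fix one of the two windows. Let $\varphi$ be a smooth test function supported near $z_0$, and put $\phi(x,y)=(y-x)\varphi(\Theta(x,y))$ near this window. By (1),
$$\partial_y\phi=\varphi(\Theta)+\nabla\varphi(\Theta)\cdot(\gamma(y)-\Theta).$$
This can be differentiated in $x$, and the first order terms cancel. The same holds in the other order, and
$$\partial_x\partial_y\phi=\partial_y\partial_x\phi=(y-x)\,\nabla^2\varphi(\Theta)[\Theta_x,\Theta_y].$$
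This continuous function integrates to zero against any continuous function of $x$ alone or of $y$ alone. We integrate it against (3) and change variables. With $A:A'=\sum_{i,l} A_{il}A'_{il}$, we get
$$\int\Psi\;A:\nabla^2\varphi\;dz=0,\qquad A=\frac{(y-x)^2}{2|\det D\Theta|}\,(\Theta_x\otimes\Theta_y+\Theta_y\otimes\Theta_x). \tag{4}$$
The matrix $A$ is symmetric and continuous in $z$, and $A_{11}>0$.

The derivation of (4) used only (3) near the chosen window. Taking $G(s)=s$, $s^2/2$ and $F(s)$, we see that (4) also holds with $\Psi$ replaced by $1$, $z_1$ and $z_2$. Hence
$$2\int(A\nabla\varphi)_i=\int A:\nabla^2(z_i\varphi)-\int z_i\,A:\nabla^2\varphi=0 .$$
Thus $A$ is divergence free in the sense of distributions.

The quadratic form of $A$ is a positive multiple of $(\omega\cdot\Theta_x)(\omega\cdot\Theta_y)$. It vanishes exactly when $\omega$ is parallel to the gradient of one of the two edges. The two windows give two such matrices, and since the crossing is regular, their forms have no common zero $\omega\ne0$. By Lemma A.1, $\Psi$ belongs to the Sobolev space $H^2$ near $z_0$.

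**Second Step: $\Psi$ is affine.** On a small rectangle of edges $(x,y)$ around one of the windows, put
$$(\beta,r)=\nabla\Psi\circ\Theta,\qquad \alpha=(\Psi-z\cdot\nabla\Psi)\circ\Theta .$$
These three functions are in $H^1$. By (3), $G$ is in $H^1$ near both edges. Differentiating (3) gives, almost everywhere,
$$G'(y)=\alpha+\beta y+rV(y),\qquad G'(x)=\alpha+\beta x+rV(x). \tag{5}$$

For almost every $x$, the sections of $\alpha,\beta,r$ are absolutely continuous in $y$, and the first identity holds for almost every $y$. Subtracting it for two such values $x,x'$ shows that
$$[r(x,\cdot)-r(x',\cdot)]\,V$$
agrees almost everywhere with an absolutely continuous function. If the bracket were non-zero somewhere, $V$ would be absolutely continuous on an interval. So $r$ does not depend on $x$. By the second identity in (5) it does not depend on $y$ either.

Hence $\Psi(t,m)=rm+\psi(t)$ near $z_0$, with $r$ constant. Since $A$ is symmetric and divergence free and $\Psi\in H^2$, two integrations by parts turn (4) into $A:\nabla^2\Psi=0$. This reads $A_{11}\psi''=0$.

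So $\Psi=\alpha+\beta t+rm$ with constant coefficients. Put $\Pi(s)=\alpha s+\beta s^2/2+rF(s)$. Then (3) says that $G(y)-\Pi(y)=G(x)-\Pi(x)$ near each of the two windows. Both sides must be constant, so both windows are flat. ∎

## 4 Identification of the Volatility

**THEOREM 4.1** *Assume (C0), (C1) and (C2), and let $\varepsilon>0$. Let $G$ be continuous on $[0,1]$, with $\Phi_G=0$ at every crossing $(t,h,k)$ such that $h,k<\varepsilon$. Then $G\in\mathcal N$.*

*In particular, let $\tilde V$ be any integrable function whose two moving averages agree at each of these crossings. Then $\tilde V(t)=cV(t)+\alpha+\beta t$ almost everywhere, for some constants $c,\alpha,\beta$.*

**Remark:** If $\tilde V$ has exactly the same crossings as $V$, then $c\ne0$ by (C2). So under (M$_H$) the crossings almost surely determine whether the volatility jumps, when it jumps, and the ratios of the jump sizes.

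Let $\mathcal C$ be the set of windows $(t,h)$ such that
$$M(t,k_1)<M(t,h)<M(t,k_2)$$
for some $k_1,k_2$ which are both smaller or both larger than $h$. Here all three windows are required to lie in $(0,1)$ and to have half-width less than $\varepsilon$. The set $\mathcal C$ is open.

**Lemma 4.2** *Assume (C0) and (C1). The windows which belong to a regular crossing with half-widths less than $\varepsilon$ are dense in $\mathcal C$.*

**Proof:** A non-empty open subset of $\mathcal C$ contains a simple window $(t,h)$. The function $M(t,\cdot)$ is $C^1$ outside a finite set. By Sard's lemma and (1), its values at non-simple windows form a null set. Since $\partial_hM\neq0$, a small change of $h$ puts $M(t,h)$ outside this set.

The intermediate value theorem gives $k$ between $k_1$ and $k_2$ with $M(t,k)=M(t,h)$. Then $k\ne h$ and the window $(t,k)$ is simple, so Lemma 3.1 applies. ∎

**Lemma 4.3** *Assume (C0), (C1) and (C2), and let $b\in(0,1)$.*

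*i) If $V$ is continuous at $b$, then $b$ is an edge of a window in $\mathcal C$.*

*ii) If $V$ jumps at $b$, then $b$ is interior to arbitrarily short windows in $\mathcal C$.*

**Proof:** i) Suppose not. After translations we may take $b=0$ and $V(0)=0$. Choose $\tau<\varepsilon/2$ so small that $[-3\tau,3\tau]$ lies inside an open interval of continuity of $V$.

For $0<t<\tau$ the window $[0,2t]$ is not in $\mathcal C$. So either
$$M(t,k)\le M(t,t)\quad\text{for all }k<t, \tag{6}$$
or the reverse inequality holds for all $k<t$. The two alternatives define closed subsets of $(0,\tau)$, which are disjoint by (C2). Hence one of them holds for all $t$. We say that the right side of $0$ has type $+$ if it is (6), and type $-$ otherwise. The type of the left side is defined in the same way with the windows $[-2t,0]$.

Suppose the right side has type $+$. By (1) and (6), the window $[0,2t]$ has $E\ge0$. As noted in Section 3.1, it then has $E>0$ for a dense set of $t$. For such $t$, some $k\in(t,2\tau)$ satisfies $M(t,k)>M(t,t)$. Since $[0,2t]\notin\mathcal C$, it follows that $M(t,k)\ge M(t,t)$ for every $k\in(t,2\tau)$. Letting $t\to0$ we obtain
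$$M(0,k)\ge0\quad\text{for all }k<2\tau. \tag{7}$$
A left side of type $+$ gives (7) as well, and a side of type $-$ gives the reverse inequality. By (C2) the two sides therefore have the same type. Replacing $V$ by $-V$ if necessary, we may take it to be $+$.

Put $g_\pm(u)=u^{-2}\int_0^uV(\pm s)\,ds$. The inequality $E\ge0$, and (6) with $k\to0$, give for small $u$
$$2g_\pm(u)\le \frac{V(\pm u)}u\le 2g_\pm(2u). \tag{8}$$
The first inequality in (8) says that $g_\pm'\ge0$, and (7) says that $g_++g_-\ge0$. So both functions have finite limits as $u\downarrow0$. By (8), $V$ has finite left and right derivatives at $0$, contradicting (C1).

ii) As $h\to0$, $M(b,h)$ tends to the midpoint of $V(b-)$ and $V(b+)$. By (C2) we can therefore find arbitrarily small $k<h$ such that $M(b,k)\ne M(b,h)$ and $M(b,h)$ lies strictly between $V(b-)$ and $V(b+)$.

Then $M(b,h)$ lies strictly between $M(b,k)$ and one of the two limits $V(b\pm)$. Take $t$ close to $b$ on the corresponding side, and take $k'<|t-b|$. Then $M(t,h)$ lies strictly between $M(t,k)$ and $M(t,k')$, so $(t,h)\in\mathcal C$. ∎

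**Proof of Theorem 4.1:** We first show that every window in $\mathcal C$ is flat. Given such a window, choose open intervals $I,I'$ around its edges such that all windows with edges in $I\times I'$ are in $\mathcal C$. By Lemma 4.2 and Proposition 3.2, the flat windows are dense in $I\times I'$.

In particular $G$ equals some $\Pi\in\mathcal N$ on a subinterval $I''$ of $I'$. For a flat window in $I\times I''$, the associated element of $\mathcal N$ must be $\Pi$. The left edges of these windows are dense in $I$, so $G=\Pi$ on $I$ by continuity. Exchanging the roles of the two edges gives $G=\Pi$ on $I'$.

By Lemma 4.3 i), $G$ therefore agrees with an element of $\mathcal N$ near every continuity point of $V$ in $(0,1)$. By connectedness, it agrees with a single element on each interval of continuity. By Lemma 4.3 ii), the elements on the two sides of a jump are equal.

The second assertion follows by taking $G(t)=\int_0^t\tilde V$. ∎

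## 5 Estimation from the Order of the Estimators

### 5.1 Stability

We now allow the order of two averages to be wrong when they are close. For $\eta>0$ we consider functions $G$ such that, for all triples $(t,h,k)$,
$$\Phi_F>\eta\ \Longrightarrow\ \Phi_G\ge-\eta. \tag{9}$$

**THEOREM 5.1** *Assume (C0), (C1) and (C3). Let $J\subset(0,1)$ be a compact interval and let $L>0$. There is a constant $C=C(V,J,L)$ such that, for every $\eta>0$ and every $L$-Lipschitz function $G$ on $[0,1]$ satisfying (9),*
$$\inf_{\Pi\in\mathcal N}\ \sup_J|G-\Pi|\le C\eta .$$

**Proof:** Exchanging $h$ and $k$ in (9) shows that $\Phi_F<-\eta$ implies $\Phi_G\le\eta$. So $\Phi_F+\Phi_G$ has the strict sign of $\Phi_F$ wherever $|\Phi_F|>\eta$. Taking a zero of this sum, we obtain:

(∗) If $\Phi_F(t,h,k_1)>\eta$ and $\Phi_F(t,h,k_2)<-\eta$, then $|\Phi_F|\le\eta$ and $|\Phi_G|\le\eta$ at $(t,h,k)$ for some $k$ between $k_1$ and $k_2$.

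Suppose the theorem is false. Then there are $G_n$ and $\eta_n$ satisfying its assumptions, with $G_n(0)=0$, such that the distance $d_n$ from $G_n$ to $\mathcal N$ in $C(J)$ satisfies $\eta_n/d_n\to0$. Since $d_n\le L$, we have $\eta_n\to0$.

Let $\Pi_n$ be a nearest point to $G_n$ in $\mathcal N$. The $\Pi_n$ are bounded in this four-dimensional space. Put $U_n=(G_n-\Pi_n)/d_n$, so that
$$\sup_J|U_n|=1=\inf_{\Pi\in\mathcal N}\sup_J|U_n-\Pi|. \tag{10}$$

**First Step: convergence on one interval.** By (C3) and Lemma 4.2, applied with a small $\varepsilon$, there is a regular crossing with its edges in the interior of $J$. Let $\Sigma$ be a small compact neighbourhood of it in the set of crossings.

Near $\Sigma$, the derivative $\partial_k\Phi_F$ is bounded away from zero. So for $(t,h,k)\in\Sigma$ we can apply (∗) with $k_1,k_2$ within $O(\eta_n)$ of $k$. The functions $\Phi_{G_n}$ are uniformly Lipschitz, hence $\Phi_{G_n}=O(\eta_n)$ on $\Sigma$. Since $\Phi_{\Pi_n}=0$ there, $\Phi_{U_n}\to0$ uniformly on $\Sigma$.

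Let $a$ be any of the four edges, $u$ the other edge of the same window, and $a',u'$ the two remaining edges. In the coordinates $(a,u)$ we have, uniformly on a small rectangle,
$$U_n(a)=U_n(u)+\frac{a-u}{a'-u'}\,[U_n(a')-U_n(u')]+o(1).$$
Since the crossing is regular, $\partial_ua'$ and $\partial_uu'$ do not vanish. We integrate against a smooth, compactly supported probability density in $u$, and we take $a'$ and $u'$ as new variables in the corresponding terms. This gives
$$U_n(a)=\int_JK(a,s)\,U_n(s)\,ds+o(1),$$
with a continuous kernel $K$ which does not depend on $n$.

By (10) and the Arzelà–Ascoli theorem, a subsequence of $U_n$ converges uniformly near each of the four edges. Its limit satisfies the assumptions of Proposition 3.2. So, along this subsequence, there is $\Pi\in\mathcal N$ such that $D_n=U_n-\Pi$ tends to $0$ uniformly on some open interval.

**Second Step: propagation.** Let $(b_-,b_+)\subset(0,1)$ be the largest open interval containing that one on which $D_n\to0$ locally uniformly. Suppose that $b_+<1$. By (C3) there are a window $(t,h_0)$ with $t+h_0=b_+$ and $t-h_0>b_-$, and half-widths $k_1,k_2<h_0$, such that
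$$\Phi_F(t,h_0,k_1)>0>\Phi_F(t,h_0,k_2).$$
These inequalities hold with a fixed margin when $h_0$ is replaced by any $h$ in a neighbourhood of $h_0$. For large $n$, (∗) gives $k=k(n,h)$ between $k_1$ and $k_2$ at which $|\Phi_F|$ and $|\Phi_{G_n}|$ are at most $\eta_n$.

The coefficient of $F$ in $\Pi_n+d_n\Pi$ is bounded. Therefore $\Phi_{D_n}(t,h,k)=O(\eta_n/d_n)$, that is,
$$D_n(t+h)=D_n(t-h)+\frac hk\,[D_n(t+k)-D_n(t-k)]+o(1),$$
uniformly for $h$ near $h_0$. The points $t-h$ and $t\pm k$ stay in a compact subset of $(b_-,b_+)$. So $D_n\to0$ uniformly near $b_+$, contradicting maximality.

Hence $b_+=1$, and in the same way $b_-=0$. Then $U_n\to\Pi$ uniformly on $J$, which contradicts (10). ∎

### 5.2 Description of the Estimator

We observe $X$ at the times $j/n$. Put
$$F_n(j/n)=\sum_{i<j}\big(X_{(i+1)/n}-X_{i/n}\big)^2 .$$
For even $A$, the centred flat kernel estimator based on $A$ increments is $S_A(t)=M_{F_n}(t,A/2n)$.

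Let $\mathcal T_n$ be the set of triples $(t,h,k)$ of multiples of $1/n$ which define two windows. We retain only the signs
$$e(t,h,k)=\operatorname{sign}\,[S_{2nh}(t)-S_{2nk}(t)],\qquad(t,h,k)\in\mathcal T_n .$$
They record where two estimators cross, and which one is on top between crossings. For a function $G$ we define its agreement with the signs and its largest violation of them:
$$\ell_n(G)=n^{-3}\sum_{\mathcal T_n}e\,\Phi_G,\qquad v_n(G)=\max_{\mathcal T_n}\,\max(-e\,\Phi_G,\,0).$$

Among continuous functions which are affine between grid points and vanish at $0$, let $\hat G_n$ be a solution of
$$\text{minimise}\quad v_n(G)+n^{-1/2}\operatorname{Lip}(G)\qquad\text{subject to}\quad\ell_n(G)=1. \tag{11}$$
If all the signs vanish we put $\hat G_n=0$. Problem (11) is a linear program with no bandwidth or threshold to choose. The linear normalisation is borrowed from one-bit compressed sensing, see Plan and Vershynin [10].

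### 5.3 Rate of Convergence

**THEOREM 5.2** *Let $\mu$ and $\sigma$ be progressively measurable with $\sup_t\mathbb E[\mu_t^4+\sigma(t)^4]<\infty$. Assume that (C0), (C1) and (C3) hold almost surely, as they do under (M$_{1/2}$). Then for every compact interval $J\subset(0,1)$ there are random numbers $c_n$ and random polynomials $q_n$ of degree at most $2$ such that*
$$\sup_J\,|\hat G_n-c_nF-q_n|=O_P(n^{-1/2}).$$
*Moreover $c_n\to1/\ell$ in probability, where $\ell=\iiint|\Phi_F|\,dt\,dh\,dk\in(0,\infty)$.*

This is the rate of the realised variance $F_n$, which uses the numerical values of all the increments.

**Proof:** Let $\rho_n=\max_j|F_n(j/n)-F(j/n)|$. By Itô's formula,
$$F_n(j/n)-F(j/n)=2\int_0^{j/n}\big(X_s-X_{\lfloor ns\rfloor/n}\big)\,dX_s .$$
The integrand has fourth moment $O(n^{-2})$. The Cauchy–Schwarz and Doob inequalities then give $\mathbb E\rho_n=O(n^{-1/2})$. It is therefore enough to fix a constant $K$ and a path, and to prove the assertions along those $n$ for which $\rho_n\le Kn^{-1/2}$.

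On $\mathcal T_n$ we have $e=\operatorname{sign}\Phi_F$ whenever $|\Phi_F|>2\rho_n$. Hence $v_n(F)\le2\rho_n$ and $\ell_n(F)\to\ell$, and $\ell>0$ by (C3). For large $n$, the linear interpolation of $F/\ell_n(F)$ is admissible in (11) and has value $O(n^{-1/2})$. Consequently
$$\operatorname{Lip}(\hat G_n)=O(1),\qquad v_n(\hat G_n)=O(n^{-1/2}).$$
Every triple is within $O(1/n)$ of $\mathcal T_n$. So $\hat G_n$ satisfies (9) with $\eta=O(n^{-1/2})$.

Let $c_nF+q_n$ be the projection of $\hat G_n$ onto $\mathcal N$ in $L^2(J)$. This projection is bounded on $C(J)$, so Theorem 5.1 gives the rate.

Finally, the functions $\hat G_n$ are relatively compact in $C[0,1]$. Since $J$ is arbitrary, every limit point has the form $cF+q\in\mathcal N$. Along the corresponding subsequence,
$$1=\ell_n(\hat G_n)=c\,\ell_n(F)+o(1).$$
So $c=1/\ell$ for every limit point, and $c_n\to1/\ell$. ∎

## 6 What Do the Crossings Not See?

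Some roughness is necessary in Theorem 4.1. If $V$ is strictly convex, then $M(t,h)$ is strictly increasing in $h$ and there is no crossing at all.

Without roughness the crossings may even miss a jump. Consider
$$V_1(t)=2-(t-\tfrac12)^3,\qquad V_2(t)=V_1(t)+\operatorname{sign}(t-\tfrac12).$$
For both functions, $M(t,\cdot)$ is strictly increasing when $t<\frac12$, constant when $t=\frac12$, and strictly decreasing when $t>\frac12$. So a cubic produces exactly the same crossings and order relations as a volatility with a jump. Theorem 4.1 shows that a diffusive component removes this ambiguity.

Our proofs leave three points open.

- They use all pairs of short windows. We do not know whether one fixed ratio $k/h$, such as the value $3$ used in [3], suffices for a diffusion.
- For $H\ne\frac12$ we prove uniqueness, but we have not verified (C3), so we claim no rate.
- The constant in Theorem 5.1 depends on the path and is not explicit.

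## A APPENDIX (A Regularity Lemma)

The proof is the classical method of freezing the coefficients. The divergence condition is what allows them to be merely continuous.

**Lemma A.1** *Let $A^1,A^2$ be continuous, symmetric, divergence free $2\times2$ matrix fields near $z_0\in\mathbb R^2$. Assume that the forms $p_j(\omega)=\omega\cdot A^j(z_0)\omega$ have no common real zero $\omega\ne0$. Let $\Psi\in L^2$ satisfy*
$$\int\Psi\,A^j:\nabla^2\varphi=0,\qquad j=1,2,$$
*for all test functions $\varphi$ supported near $z_0$. Then $\Psi\in H^2$ near $z_0$.*

**Proof:** Fix $\theta>0$. Let $\zeta$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on a disc $\Omega$ around $z_0$, and supported where $|A^j-A^j(z_0)|\le\theta$ for $j=1,2$. Put
$$B^j=\zeta\,(A^j-A^j(z_0)),\qquad Q_ju=\operatorname{div}(B^j\nabla u),\qquad L_ju=A^j(z_0):\nabla^2u .$$
For $\kappa\ge1$ we equip $H^s(\mathbb R^2)$ with the norm $\|(\kappa^2+|\omega|^2)^{s/2}\hat u\|_{L^2}$.

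The field $\operatorname{div}B^j=(A^j-A^j(z_0))\nabla\zeta$ is bounded. For $u\in H^2$ we have $Q_ju=B^j:\nabla^2u+\operatorname{div}B^j\cdot\nabla u$. Hence, for $s=1$ and $s=2$,
$$\|Q_j\|_{H^s\to H^{s-2}}\le C\theta+C_\zeta/\kappa .$$
Since $Q_j$ is symmetric, it extends by duality to $s=0$ with the same bound.

By assumption $p_1^2+p_2^2\ge c|\omega|^4$. Let $R_j$ and $S$ be the Fourier multipliers with symbols
$$\frac{-p_j}{p_1^2+p_2^2+\kappa^4}\qquad\text{and}\qquad\frac{\kappa^4}{p_1^2+p_2^2+\kappa^4}.$$
Then $R_1L_1+R_2L_2=I-S$, and $S$ maps $L^2$ into $H^2$. The norm of $R_j:H^{s-2}\to H^s$ is bounded independently of $\kappa$ and $\theta$.

We choose $\theta$ small and then $\kappa$ large, so that $T=R_1Q_1+R_2Q_2$ has norm at most $\frac12$ on $H^0$, $H^1$ and $H^2$. The same Neumann series then inverts $I+T$ on all three spaces.

Let $\chi$ be smooth with compact support in $\Omega$, and put $u=\chi\Psi$ and $f_j=(L_j+Q_j)u$. On $\Omega$ we have $A^j(z_0)+B^j=A^j$ and $\operatorname{div}B^j=0$, so $\langle f_j,\varphi\rangle=\int\chi\Psi\,A^j:\nabla^2\varphi$. Using the equation for $\Psi$ with the test function $\chi\varphi$, we find
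$$f_j=2\operatorname{div}(A^j\,\Psi\nabla\chi)-\Psi\,A^j:\nabla^2\chi . \tag{12}$$
We also have
$$(I+T)u=Su+R_1f_1+R_2f_2. \tag{13}$$

By (12), $f_j\in H^{-1}$, so (13) gives $u\in H^1$. As $\chi$ is arbitrary, $\Psi\in H^1_{loc}(\Omega)$. Since $A^j$ is divergence free, the first term in (12) now equals $2A^j:\nabla(\Psi\nabla\chi)$, which is in $L^2$. A second use of (13) gives $u\in H^2$. ∎

## B APPENDIX (Proof of Proposition 2.1)

The assumptions must hold at all times simultaneously. We use the grid argument of Dvoretzky, Erdős and Kakutani [4].

**Lemma B.1** *Let $B$ be a fractional Brownian motion with Hurst index $H$, and let $0<\delta<1-H$. Almost surely there are no $b\in(0,1)$ and $\theta\in\mathbb R$ such that*
$$B_{b+u}-B_b+\theta\,(B_{b-u}-B_b)=O(u^{H+\delta})\qquad\text{as }u\downarrow0. \tag{14}$$

**Proof:** It suffices to consider pairs for which $|\theta|$ and the implied constant are bounded by a fixed number. Fix an integer $p$ with $p\delta>1+2/H$.

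Replace $b$ and $\theta$ by the nearest points of grids of mesh $N^{-2/H}$ and $N^{-1}$. Since $B$ is Hölder continuous of order $H/2$, the left side of (14) changes by $O(1/N)=o(N^{-H-\delta})$. So for all large $N$, some grid pair makes the left side at most $CN^{-H-\delta}$ in absolute value at each of $u=1/N,\dots,p/N$, with $C$ deterministic.

Fix a grid pair, and condition on the noise up to time $b$ in the Mandelbrot–Van Ness representation of $B$. The vector $(N^HB_{b+i/N})_{1\le i\le p}$ is then Gaussian, with a non-degenerate covariance which depends neither on $N$ nor on $b$. The probability for one pair is thus $O(N^{-p\delta})$. There are $O(N^{1+2/H})$ pairs, so the total probability tends to zero. ∎

Assume (M$_H$). A finite right derivative of $V$ at a continuity point $b$ gives (14) with $\theta=0$. A failure of (C2) at $b$ gives (14) with $\theta=\xi_{b-}/\xi_{b+}$. Hence (C1) and (C2) hold almost surely.

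**Lemma B.2** *Let $B$ be a Brownian motion, let $0<\delta<\frac12$, and put*
$$E_b(u)=\frac{B_b+B_{b+u}}2-\frac1u\int_b^{b+u}B_s\,ds .$$
*Almost surely there are no $b\in(0,1)$ and $C<\infty$ such that $E_b(u)\le Cu^{1/2+\delta}$ for all small $u>0$.*

**Proof:** For fixed $b$, integration by parts gives $uE_b(u)=\int_0^u(s-u/2)\,dB_{b+s}$. For $u\le v$, the covariance of $uE_b(u)$ and $vE_b(v)$ is
$$\int_0^u(s-u/2)(s-v/2)\,ds=u^3/12 .$$
Hence $uE_b(u)=Z_b(u^3/12)$, where $Z_b$ is a standard Brownian motion.

Suppose that an exceptional $b$ exists, and replace it by the nearest multiple $b'$ of $1/N$. By Lévy's modulus of continuity, this changes $E_b(u)$ by $O(N^{-1/2}\sqrt{\log N})$, uniformly in small $u$. Put $c=\delta/20$, and restrict $u$ to $[N^{-9/10},N^{-1/10}]$. For all large $N$ we obtain
$$Z_{b'}(s)\le N^{-c}\sqrt s\quad\text{for all }s\in[s_0,\,N^{12/5}s_0],\qquad s_0=N^{-27/10}/12. \tag{15}$$

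We bound the probability of (15) for a fixed $b'$. Choose an integer $p$ such that $R=N^{12/(5p)}\le N^{2c}$, and put $s_i=R^is_0$. Then (15) implies that $Z_{b'}\le\sqrt{s_i}$ on $[s_i,s_{i+1}]$ for each $i<p$.

On the event $Z_{b'}(s_i)\ge-\sqrt{s_i}\log N$, the reflection principle bounds the conditional probability of the $i$-th constraint, given the past at time $s_i$, by $CR^{-1/2}\log N$. So (15) has probability at most
$$(C\log N)^pN^{-6/5}+p\,e^{-(\log N)^2/2}=o(1/N).$$
Summing over the $N+1$ possible values of $b'$ proves the lemma. ∎

Assume now (M$_{1/2}$), and suppose that (C3) fails for the windows with left edge $b$. For every short window $[b,b+u]$, its average is then either at least as large as all the averages over smaller concentric windows, or at most as large as all of them. By (C2) and connectedness, as in the proof of Lemma 4.3, the same alternative holds for all small $u$.

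By (1), applied from the left in $h$, the trapezoidal error of $V$ on $[b,b+u]$, computed with $V(b+)$, does not change sign. Under (M$_{1/2}$) this error equals
$$\xi_{b+}E_b(u)+O(u^{1/2+\delta}).$$
This contradicts Lemma B.2, applied to $B$ or to $-B$. Windows with right edge $b$ are treated by applying the lemma to the Brownian motion $B_{1-t}-B_1$. Hence (C3) holds almost surely, and Proposition 2.1 is proved. ∎
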